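# Overshooting the Average: Tight Limits on What a Backhaul Can Do for Cooperative Federated Edge Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In CE-FedAvg, edge servers run federated averaging in their own clusters and gossip between rounds. Its known guarantee on heterogeneous clusters decays as $p^{-2/3}$ in the number of rounds $p$, and is best for the complete backhaul. We determine how far any backhaul protocol that preserves the mean of the edge models can improve this rate, even one that knows the objectives. Our tight results assume equal cluster sizes, a constant step size, at least two local steps, exact gradients, negligible intra-cluster drift, and $p$ above an explicit threshold.

Under $L$-smoothness alone, no such protocol beats $p^{-2/3}$. Now let the Hessians be $Q$-Lipschitz with $Q\epsilon\ge L^2$, where $\epsilon$ is the inter-cluster divergence, and let $\Delta$ be the initial gap. The optimal average squared gradient norm is then

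$$\Theta\Big(\min\big\{(L\Delta\epsilon/p)^{2/3},\ (\sqrt Q\,\Delta\epsilon/p)^{4/5}\big\}\Big).$$

Given enough gossip steps, any connected backhaul attains this rate by reflecting each edge model almost all the way through the average. The complete graph with ordinary averaging stays at $p^{-2/3}$ in the worst case. So does every fixed symmetric nonnegative mixing matrix on six or more servers. On an explicit instance, unmodified CE-FedAvg on a ring beats the complete graph by a factor of order $p^{2/15}$.

## 1. Introduction

Federated learning at the mobile edge must combine data from many base stations without frequent trips to the cloud. Zhang, Gao, Guo and Gong [1] proposed cooperative federated edge learning for this purpose. In their algorithm, CE-FedAvg, each server trains with its own devices for a round, and the servers then gossip over a backhaul.

Clusters with different data drift apart during a round, and this biases the average model. In [1, Theorem 1] the bias contributes a term proportional to the squared step size. Its coefficient grows with $\zeta$, the largest modulus of a nontrivial eigenvalue of the mixing matrix. Tuning the step size gives the rate $p^{-2/3}$. The authors conclude that the fully connected backhaul ($\zeta=0$) converges fastest. Their bound is vacuous for bipartite mixing ($\zeta=1$).

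That conclusion comes from an upper bound, and the bound ignores the signs of the eigenvalues. Signs matter. After exact averaging, a cluster starts at the mean and spends the whole round on one side of it. After reflection through the mean, it starts on the opposite side and crosses the mean halfway through the round, so the leading part of its bias cancels. This paper asks how much can be gained in this way, or in any other way available to a backhaul.

The contributions are the following. The rates in them refer to the regime described in the abstract.

- **A lower bound for all mean-preserving protocols** (Theorem 2). One convex instance in two dimensions defeats every such protocol at every constant step size. The barrier is $p^{-2/3}$ under the assumptions of [1], and $p^{-4/5}$ with Lipschitz Hessians.
- **A matching upper bound** (Theorem 1 and Corollary 1). One extrapolation after gossip reaches the barrier on non-convex objectives. Theorem 1 also covers gradient noise and intra-cluster heterogeneity.
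- **A lower bound for nonnegative weights** (Theorem 3). Fixed symmetric nonnegative matrices on $m\ge6$ servers stay at $p^{-2/3}$. So do arbitrary time-varying nonnegative doubly stochastic matrices once $m\gtrsim p^{1/3}$.
- **An example** (Corollary 2) in which a ring allowed by [1] is polynomially faster than the complete graph.

## 2. Related Works

Upper bounds for hierarchical and gossip-based local SGD appear in [1]–[3]. Their heterogeneity terms all tune to $p^{-2/3}$. Takezawa et al. [4] refine the noise term of decentralized SGD using the whole spectrum. Their bound depends on squared eigenvalues and is again best for the complete graph.

Lower bounds for FedAvg are given in [5]–[8] and concern exact averaging at a server. We borrow two devices from this line of work: an objective with asymmetric curvature, which turns dispersion into bias, and a separate coordinate that rules out small steps. Our argument differs in that it allows the models to be repositioned arbitrarily between rounds. Theorem 3(a) is the analogue of those bounds for our criterion and function class.

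The extrapolation rule itself is not new. It is the relaxed initialization of FedInit [9], which has a decentralized version in [10]. FedSplit [11] reflects through the average after proximal steps. We know of no analysis of these rules with plain gradient steps that improves the exponent of the drift term. The cancellation we use is the one behind Strang splitting [12], and Theorem 2 resembles Sheng's order barrier for splitting methods [13]. Richardson–Romberg extrapolation [14], [15] also cancels first-order bias, by combining two runs on strongly convex problems.

| Work | Aggregation rule | Drift rate | Type |
|---|---|---|---|
| [1]–[3] | nonnegative averaging | $p^{-2/3}$ | upper bound |
| Theorem 3 | fixed, symmetric, nonnegative, $m\ge6$ | $p^{-2/3}$, even with Lipschitz Hessians | lower bound |
| Corollary 1 | over-relaxed gossip | $p^{-4/5}$ with Lipschitz Hessians | upper bound |
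| Theorem 2 | any mean-preserving rule | $p^{-4/5}$, or $p^{-2/3}$ without them | lower bound |

## 3. System Model and Problem Formulation

There are $m\ge2$ clusters $\mathcal S_i$ of $N$ devices each, and $n=mN$. Device $k$ has objective $F_k:\mathbb R^d\to\mathbb R$. Put

$$f_i=\frac1N\sum_{k\in\mathcal S_i}F_k,\qquad F=\frac1m\sum_{i=1}^m f_i .$$

All edge models start at $x_0$. A global round consists of $q$ edge rounds. In an edge round, each device copies its edge model and takes $\tau$ SGD steps of size $\eta$, and the server averages the results. We write

$$K=q\tau\ge2,\qquad T=pK,\qquad h=\eta K,\qquad \gamma=Lh,\qquad J=\mathbf 1\mathbf 1^\top/m,$$

where $L$ is the smoothness constant.

Let $Y_l$ and $Z_l$ be the $d\times m$ matrices of edge models at the start and the end of round $l$. A **mean-preserving protocol** is any way of choosing $Y_{l+1}$ subject to

$$Y_{l+1}\mathbf 1=Z_l\mathbf 1 .$$

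It may be nonlinear or time-varying, use unlimited communication, and depend on the objectives. A randomized protocol is covered realization by realization.

CE-FedAvg uses $Y_{l+1}=Z_lH^\pi$. Here $\pi$ is the number of gossip steps, and $H$ is a symmetric nonnegative stochastic matrix supported on the backhaul links and the diagonal, with $\zeta=\|H-J\|_{\rm op}<1$.

Let $u_t$ be the mean of all device models at iteration $t$. As in [1], the error is

$$\mathcal E=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(u_t)\|^2 .$$

The letters $c$ and $C$ denote positive absolute constants.

## 4. Learning Algorithm Design

### 4.1 Algorithm Description

Let $\beta_*=(K-1)/(K+1)$ and fix $\beta\in[0,\beta_*]$. In **over-relaxed CE-FedAvg**, each server gossips as usual and then continues past the result:

$$Y_{l+1}=Z_lH^\pi+\beta\,(Z_lH^\pi-Z_l). \tag{1}$$

To explain $\beta_*$, suppose $H^\pi=J$ and cluster $i$ drifts from the mean by $-\eta\delta^{(i)}$ per step. Its offset at the start of a round then settles at $\alpha h\delta^{(i)}$, where $\alpha=\beta/(1+\beta)$. The $K$ points at which it evaluates gradients are centered at the mean exactly when $\alpha$ equals $\alpha_*=(K-1)/(2K)$. This is the case $\beta=\beta_*$. We also keep $1-\beta$ above a multiple of $\gamma$, so that negative curvature cannot amplify the offsets.

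### 4.2 Runtime Analysis

For a given $\pi$, rule (1) sends the same messages as CE-FedAvg, and the devices run unchanged. Theorem 1 needs $\pi=O(\log(m/\gamma)/(1-\zeta))$ gossip steps on a general backhaul, and $\pi=1$ on the complete one.

### 4.3 Prior Algorithms as Special Cases

The choice $\beta=0$ gives CE-FedAvg. Taking also $H=J$ gives hierarchical SGD [2]. With $H=J$ and one device per cluster, (1) is the initialization rule of [9].

## 5. Convergence Analysis

### 5.1 Assumptions

1. Each $\nabla F_k$ is $L$-Lipschitz.
2. Given the past, the stochastic gradients are unbiased, independent across devices, and of variance at most $\sigma^2$.
3. $F(x_0)-\inf F\le\Delta$.
4. $\frac1N\sum_{k\in\mathcal S_i}\|\nabla F_k(x)-\nabla f_i(x)\|^2\le\epsilon_i^2$ for all $x$ and $i$. We put $\bar\epsilon^2=\frac1m\sum_i\epsilon_i^2$.
5. $\frac1m\sum_i\|\nabla f_i(x)-\nabla F(x)\|^2\le\epsilon^2$ for all $x$.
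6. Each $\nabla^2f_i$ is $Q$-Lipschitz in operator norm. The value $Q=\infty$ means that nothing is assumed.

Assumptions 1–5 are those of [1]. An **exact instance** satisfies Assumptions 1–6 with $\sigma=0$ and with identical objectives inside each cluster.

The tuned rates are stated in the regime

$$Q\epsilon\ge L^2,\qquad p\ge\max\Big\{64,\ \frac{L\Delta}{\epsilon^2},\ \Big(\frac{\epsilon^2}{L\Delta}\Big)^{3/2}\Big\}. \tag{R}$$

Define

$$\mathcal R_1=(L\Delta\epsilon/p)^{2/3},\qquad \mathcal R=\min\big\{\mathcal R_1,\ (\sqrt Q\,\Delta\epsilon/p)^{4/5}\big\},$$

$$\theta=\frac{Q\epsilon}{L^2},\qquad \gamma_1=\Big(\frac{L\Delta}{\epsilon^2p}\Big)^{1/3},\qquad \gamma_*=\max\big\{\gamma_1,\ (\gamma_1^3/\theta^2)^{1/5}\big\}.$$

Under (R), substitution gives $\theta\ge1$, $1/p\le\gamma_1\le\gamma_*\le1$, and

$$\mathcal R_1=\frac{L\Delta}{\gamma_1p}=\epsilon^2\gamma_1^2,\qquad \mathcal R=\frac{L\Delta}{\gamma_*p}=\epsilon^2\min\{\gamma_*^2,\theta^2\gamma_*^4\}. \tag{2}$$

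### 5.2 Update Rule

Fix a round $l$. Let $y_s^{(i)}$ be the mean of the device models of cluster $i$ after $s$ steps of the round, and let $Y_{l,s}$ have these columns. Intra-cluster aggregation does not change this mean, so

$$y_{s+1}^{(i)}=y_s^{(i)}-\eta\big(\nabla f_i(y_s^{(i)})+b_s^{(i)}+\xi_s^{(i)}\big).$$

Here $\xi_s^{(i)}$ is the average gradient noise of the cluster. The vector $b_s^{(i)}$ is the average of the devices' exact gradients minus $\nabla f_i(y_s^{(i)})$.

Put $\bar u_l=u_{lK}$ and $g_l=\nabla F(\bar u_l)$. Let $\delta_l$, $P_l$ and $M_l$ have columns

$$\nabla f_i(\bar u_l)-g_l,\qquad \frac1K\sum_{s<K}\big(\nabla f_i(y_s^{(i)})+b_s^{(i)}\big)-\nabla f_i(\bar u_l),\qquad \frac1K\sum_{s<K}\xi_s^{(i)},$$

respectively. With $\bar P_l$ and $\bar M_l$ denoting column means,

$$Z_l=Y_l-h(g_l\mathbf 1^\top+\delta_l+P_l+M_l),\qquad \bar u_{l+1}=\bar u_l-h(g_l+\bar P_l+\bar M_l). \tag{3}$$

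We compare the run with the centered path $\hat Y_{l,s}$ and track the residual $R_l$, where

$$\hat Y_{l,s}=\bar u_l\mathbf 1^\top+(\alpha_*-s/K)h\delta_l,\qquad R_l=Y_l-\bar u_l\mathbf 1^\top-\alpha h\delta_l .$$

For a matrix $X$, let $|X|$ be the mean Euclidean norm of its columns, treating a vector as one column. Put

$$\|X\|_*=(\mathbb E|X|^2)^{1/2},\qquad [X]=\Big(\frac1p\sum_{l<p}\|X_l\|_*^2\Big)^{1/2}.$$

Averaging norms rather than squared norms lets us avoid any fourth-moment assumption on the divergence.

### 5.3 Convergence Results

Write $\kappa=1-\beta$, $\vartheta=\beta_*-\beta$ and $\bar\sigma=\sigma/\sqrt{NK}$. Define

$$\nu=2\eta L\big((\tau-1)\bar\epsilon+\sqrt{\tau-1}\,\sigma\big),\qquad \mathcal D=\min\{Qh^2\epsilon^2,\gamma\epsilon\},$$

$$\mathcal B=\mathcal D+(\vartheta+\gamma)\gamma\epsilon+\frac{\gamma\epsilon}{\sqrt{\kappa p}}+\frac{\gamma\bar\sigma}{\sqrt\kappa}+\nu .$$

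Lemmas 1–3 assume Assumptions 1–6, rule (1), and

$$\gamma\le\kappa/48,\qquad \sqrt m\,\zeta^\pi\le\kappa\gamma/4. \tag{4}$$

They are proved in Appendix A.

**Lemma 1 (Device drift).** At every step, $\|b_s\|_*\le\nu$.

**Lemma 2 (One round).** Let $d_l=\max_{s<K}\|Y_{l,s}-\hat Y_{l,s}\|_*$. Then

$$Ld_l\le2L\|R_l\|_*+2\gamma\|g_l\|_*+2\mathcal B,\qquad \|P_l\|_*\le Ld_l+\mathcal B .$$

**Lemma 3 (Residual).** $2L[R]\le\frac14[P]+\frac\gamma{24}[g]+3\mathcal B$.

**Theorem 1 (Over-relaxed CE-FedAvg).** Under Assumptions 1–6 and (4), rule (1) with $\beta\in[0,\beta_*]$ satisfies

$$\mathcal E\le C\Big(\frac{\Delta}{\eta T}+\frac{\eta L\sigma^2}{n}+\mathcal D^2+\gamma^2\epsilon^2\Big((\vartheta+\gamma)^2+\frac1{\kappa p}\Big)+\frac{\eta^2L^2K\sigma^2}{N\kappa}+\nu^2\Big).$$

*Proof.* Lemmas 2 and 3 give $\frac34[P]\le\frac{49}{24}\gamma[g]+6\mathcal B$. Since $\gamma\le1/48$,

$$[P]\le\tfrac1{16}[g]+8\mathcal B,\qquad L[d]\le[g]+7\mathcal B. \tag{5}$$

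The noise $\bar M_l$ has mean zero given the start of round $l$, and $\mathbb E\|\bar M_l\|^2\le\bar\sigma^2/m$. Smoothness and (3) give

$$\mathbb EF(\bar u_{l+1})\le\mathbb EF(\bar u_l)-\tfrac h2\|g_l\|_*^2+\tfrac h2\|P_l\|_*^2+\tfrac32\gamma h\big(\|g_l\|_*^2+\|P_l\|_*^2+\bar\sigma^2/m\big).$$

Summing over $l$ yields

$$\tfrac{15}{32}[g]^2\le\frac{\Delta}{hp}+\tfrac{17}{32}[P]^2+\frac{3\gamma\bar\sigma^2}{2m}.$$

By (5), $[g]^2\le C(\Delta/(hp)+\gamma\bar\sigma^2/m+\mathcal B^2)$.

The columns of $\hat Y_{l,s}$ have mean $\bar u_l$. Hence $\|\nabla F(u_{lK+s})\|_*\le\|g_l\|_*+Ld_l$, and $\sqrt{\mathcal E}\le2[g]+7\mathcal B$. It remains to expand $\mathcal B^2$ and note that $\gamma\bar\sigma^2/m=\eta L\sigma^2/n$. ∎

**Corollary 1.** Assume Assumptions 1–6, (R), $\sigma=0$, and $(\tau-1)\bar\epsilon\le q\tau\gamma_*\epsilon$. Take $\gamma=\gamma_*/48$, $\beta=\min\{\beta_*,1-\gamma_*\}$, and $\pi$ as in (4). Then $\mathcal E\le C\mathcal R$.

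The condition on $\bar\epsilon$ holds if $\tau=1$, if $\bar\epsilon=0$, or if $q$ is large.

*Proof.* We have $\kappa\ge\gamma_*$, $\vartheta\le\gamma_*$ and $\nu\le\gamma_*^2\epsilon$. By (2), the quantities $\Delta/(\eta T)$, $\mathcal D^2$ and $\gamma_*^4\epsilon^2$ are all at most $C\mathcal R$.

The remaining term is at most $\gamma_*\epsilon^2/p$. If $\gamma_*^2\epsilon^2\le L\Delta$, this is at most $L\Delta/(\gamma_*p)=\mathcal R$. Otherwise (R) gives $\gamma_*^3p\ge1$, so it is at most $\gamma_*^4\epsilon^2\le\mathcal R$. ∎

### 5.4 Lower Bounds

The hard instances are sums of the following blocks on separate coordinates. The lemmas are proved in Appendix B.

**Lemma 4 (Small steps).** Assume (R) and let $\gamma_0\in[\gamma_1,1]$. There is a convex exact instance on $\mathbb R$, with all objectives equal, on which every mean-preserving protocol with $\gamma\le\gamma_0$ has $\mathcal E\ge L\Delta/(4\gamma_0p)$.

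**Lemma 5 (Large steps).** Let $p\ge2$ and $\gamma_0\in[1/p,1]$. There is a strongly convex exact instance on $\mathbb R$, with $F(x_0)=\inf F$, on which every mean-preserving protocol with $\gamma\ge\gamma_0$ has

$$\mathcal E\ge c\,\epsilon^2\min\{\gamma_0^2,\theta^2\gamma_0^4\}.$$

**Theorem 2 (All mean-preserving protocols).** Under (R), there is a convex exact instance on $\mathbb R^2$ on which $\mathcal E\ge c\mathcal R$ for every mean-preserving protocol and every $\eta>0$.

*Proof.* Add the blocks of Lemmas 4 and 5 with $\gamma_0=\gamma_*$. The Hessians are block diagonal, so $L$ and $Q$ are unchanged. Only the first block contributes to $\Delta$, and only the second to $\epsilon$. Any protocol preserves the mean in each block. One of the two lemmas applies to every $\eta$, and (2) gives the claim. ∎

Next consider protocols $Y_{l+1}=Z_lW_l$ with nonnegative doubly stochastic $W_l$, in any of the following cases:

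- **(a)** $W_l=J$ for all $l$.
- **(b)** $m\ge6$, and $W_l=W$ is fixed and symmetric. This includes every $H^\pi$ allowed in [1].
- **(c)** $m\ge48\,(\epsilon^2p/(L\Delta))^{1/3}$, and the $W_l$ are arbitrary.

**Lemma 6 (Nonnegative weights).** Assume (R). There is an exact instance on $\mathbb R^{m+1}$, with $F(x_0)=\inf F$ and divergence at most $\epsilon/4$, on which $\mathcal E\ge c\gamma^2\epsilon^2$ in cases (a)–(c) whenever $\gamma_1\le\gamma\le1$.

**Theorem 3 (Nonnegative weights).** Under (R), there is an exact instance on which $\mathcal E\ge c\mathcal R_1$ in cases (a)–(c), for every $\eta>0$.

*Proof.* Add three blocks: Lemma 4 with $\gamma_0=\gamma_1$, Lemma 6, and Lemma 5 with $\gamma_0=1$ and divergence $\epsilon/2$. The total divergence is at most $\epsilon$. The blocks cover $\gamma\le\gamma_1$, $\gamma_1\le\gamma\le1$ and $\gamma\ge1$, respectively. Each gives at least $c\epsilon^2\gamma_1^2=c\mathcal R_1$. ∎

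### 5.5 Comparison of Iteration Complexity

Consider exact instances with $Q\epsilon\ge L^2$, and count the rounds needed for $\mathcal E\le a^2$ as $a\to0$.

- **Complete graph with ordinary averaging.** The count is $\Theta(L\Delta\epsilon/a^3)$. The lower bound is Theorem 3(a), and the upper bound is Theorem 1 with $\beta=0$ and $\gamma=\gamma_1/48$.
- **Best protocol, $Q=\infty$.** The count is the same. In the worst case over the function class of [1], the complete graph is therefore optimal up to a constant.
- **Best protocol, $Q<\infty$.** The count is $\Theta(\sqrt Q\,\Delta\epsilon/a^{5/2})$, and rule (1) attains it.

### 5.6 Discussions

**Remark 1 (Effect of noise).** Reflection damps noise slowly, which explains the factor $1/\kappa$ in Theorem 1. If $\kappa\ge m\gamma$, that term is at most $\eta L\sigma^2/n$, so linear speedup is retained. We do not claim that the noise terms are tight.

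**Remark 2 (The condition $Q\epsilon\ge L^2$).** If $0<Q\epsilon<L^2$, apply Theorem 2 with $L$ replaced by $\sqrt{Q\epsilon}$, and Corollary 1 with $Q$ replaced by $L^2/\epsilon$. The optimal exponent is still $4/5$, but the two coefficients no longer match.

**Remark 3 (Scope).** Control variates and server learning rates [5], [16] change the local step or move the mean. They lie outside Theorem 2 and can reach $O(1/p)$ with exact gradients. Our results measure what the backhaul alone can achieve. They do not make (1) the fastest federated method.

## 6. Example

The faster rate can occur with no change to CE-FedAvg at all.

**Corollary 2 (A ring that beats the complete graph).** Assume (R), let $m\ge4$ be even, and take $\beta$ from Corollary 1. Let $H$ be the ring matrix with weight $(1-\beta)/2$ on the diagonal and $(1+\beta)/4$ on each link. There is an exact instance on which CE-FedAvg satisfies:

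- $\mathcal E\le C\mathcal R$ with this $H$, $\pi=1$ and $\gamma=\gamma_*/48$;
- $\mathcal E\ge c\mathcal R_1$ with $H=J$, for every $\eta>0$.

*Proof.* Take the two-server instance of Theorem 3, and assign its two objectives alternately around the ring. Servers of equal parity always hold equal models.

The run on the complete graph therefore reproduces the two-server run with $J$, and Theorem 3(a) applies. The run on the ring reproduces the two-server run with

$$\frac12\begin{pmatrix}1-\beta&1+\beta\\1+\beta&1-\beta\end{pmatrix}=(1+\beta)J-\beta I .$$

This is rule (1) on two servers, so Corollary 1 applies. ∎

For fixed finite $Q$, the ratio $\mathcal R_1/\mathcal R$ grows as $p^{2/15}$. The ring has eigenvalue $-\beta$, so its $\zeta$ is close to $1$ when $K$ and $p$ are large. The bound in [1] thus ranks these two backhauls in the wrong order on this instance.

## 7. Conclusion

With a constant step size, exact gradients and negligible intra-cluster drift, the best rate of a mean-preserving backhaul is $p^{-2/3}$ for smooth objectives and $p^{-4/5}$ when Hessians are Lipschitz. Exact averaging misses the second rate, and near-reflection attains it. We have not determined the best rate for fixed nonnegative matrices on three to five servers. Time-varying nonnegative schedules with $m\ll p^{1/3}$ also remain open.

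## Appendix A. Proofs for the Upper Bound

All second moments below are finite, by Assumptions 1 and 2.

### Proof of Lemma 1

Fix a cluster $i$. Let $a_i$ be the maximum over iterations of

$$\Big(\mathbb E\frac1N\sum_{k\in\mathcal S_i}\|x^{(k)}-y^{(i)}\|^2\Big)^{1/2},$$

where the $x^{(k)}$ are the device models. At any iteration, these models coincided at most $\tau-1$ steps earlier.

Split each stochastic gradient since then into $\nabla F_k(y^{(i)})$, the difference $\nabla F_k(x^{(k)})-\nabla F_k(y^{(i)})$, and noise. Subtracting the cluster mean is an orthogonal projection, and noise terms from different steps are orthogonal. Hence

$$a_i\le\eta(\tau-1)(\epsilon_i+La_i)+\eta\sqrt{\tau-1}\,\sigma .$$

Since $\eta L\tau\le1/2$, we get $a_i\le2\eta((\tau-1)\epsilon_i+\sqrt{\tau-1}\,\sigma)$. Finally, $\|b_s\|_*\le\frac Lm\sum_ia_i\le\nu$. ∎

### Proof of Lemma 2

We drop the index $l$. Let $e_s$ have columns $\nabla f_i(y_s^{(i)})+b_s^{(i)}-\nabla f_i(\bar u)$. For $s<K$ we have $|\alpha_*-s/K|\le1/2$. Also $|\delta|\le\epsilon$. Thus

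$$\|e_s\|_*\le Ld+\gamma\epsilon/2+\nu .$$

The update rule gives

$$Y_s-\hat Y_s=R-(\alpha_*-\alpha)h\delta-\eta s\,g\mathbf 1^\top-\eta\sum_{s'<s}(e_{s'}+\xi_{s'}).$$

Here $0\le\alpha_*-\alpha\le\vartheta$, and $\|\eta\sum_{s'<s}\xi_{s'}\|_*\le h\bar\sigma$ by orthogonality. Therefore

$$d\le\|R\|_*+\gamma d+h\big(\|g\|_*+\vartheta\epsilon+\gamma\epsilon/2+\nu+\bar\sigma\big).$$

Since $\gamma\le1/2$, this proves the first claim.

For the second claim, replace $y_s^{(i)}$ by $\hat y_s^{(i)}$ in the definition of $P$ and drop $b_s$. This changes $P$ by at most $Ld+\nu$ in the norm $\|\cdot\|_*$. The remaining matrix has columns

$$\frac1K\sum_{s<K}\Big(\nabla f_i\big(\bar u+(\alpha_*-s/K)h\delta^{(i)}\big)-\nabla f_i(\bar u)\Big).$$

By smoothness, each column has norm at most $\gamma\|\delta^{(i)}\|$. Since $\sum_{s<K}(\alpha_*-s/K)=0$, the linear terms of the Taylor expansion cancel, so the norm is also at most $Qh^2\|\delta^{(i)}\|^2$. Averaging over $i$ and using Assumption 5 gives $\mathcal D$. Thus $\|P\|_*\le Ld+\nu+\mathcal D\le Ld+\mathcal B$. ∎

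### Proof of Lemma 3

Put $V=-\beta(I-J)+(1+\beta)(H^\pi-J)$. Then rule (1) reads $Y_{l+1}=Z_l(J+V)$.

Each row of $H^\pi-J$ has $\ell_1$ norm at most $\sqrt m\,\zeta^\pi$. By (4):

- $|X(H^\pi-J)|\le\frac{\kappa\gamma}4|X|$ for every $X$.
- $|XV|\le(1-\kappa/2)|X|$ if the columns of $X$ sum to zero.
- $|XV|\le2|X|$ for every $X$, since $XV=X(I-J)V$.
- $\|V\|_{\rm op}\le1-\kappa/2$.

Use (3), together with $\beta(1-\alpha)=\alpha$ and $(1+\beta)(1-\alpha)=1$. This gives

$$R_{l+1}=R_lV+U_l-hM_lV,$$

$$U_l=\alpha h(\delta_l-\delta_{l+1})-h\delta_l(H^\pi-J)-hP_lV .$$

The columns of $R_l$, and those of $U_l$, sum to zero. Centering does not increase the mean square, so $|\delta_l-\delta_{l+1}|\le L\|\bar u_l-\bar u_{l+1}\|$. With (3) and $\alpha\le1/2$, we obtain

$$[U]\le h\Big(\frac\gamma2[g]+3[P]+\frac\gamma2\bar\sigma+\frac{\kappa\gamma\epsilon}4\Big).$$

Now unroll the recursion and bound its three parts.

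- The initial term has $|R_0|\le h\epsilon/2$, and contributes at most $h\epsilon/\sqrt{\kappa p}$ to $[R]$.
- The terms $U_l$ contribute at most $(2/\kappa)[U]$, by Young's convolution inequality.
- The $M_l$ are martingale differences with $\mathbb E\|M_l\|_F^2\le m\bar\sigma^2$. Since $|X|\le\|X\|_F/\sqrt m$, they contribute at most $h\bar\sigma\sqrt{2/\kappa}$.

Multiplying by $2L$ and using $\gamma/\kappa\le1/48$ gives

$$2L[R]\le\frac14[P]+\frac\gamma{24}[g]+\gamma^2\epsilon+\frac{2\gamma\epsilon}{\sqrt{\kappa p}}+\frac{3\gamma\bar\sigma}{\sqrt\kappa}.$$

The last three terms sum to at most $3\mathcal B$. ∎

## Appendix B. Proofs for the Lower Bounds

Every instance starts at the origin. The devices of a cluster coincide, so a cluster simply runs $K$ gradient steps on $f_i$ per round. In this appendix, $y_t^{(i)}$ is its model at global iteration $t$.

Let $\chi$ be the odd $C^2$ function with $\chi(z)=z$ on $[0,1]$, $\chi''(z)=-\min\{z-1,3-z\}$ on $[1,3]$, and $\chi=2$ on $[3,\infty)$. Then $|\chi'|\le1$, $|\chi''|\le1$, and $\chi''$ is 1-Lipschitz.

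**Lemma 7 (Accumulated bias).** Let $w_0=0$ and $w_{t+1}=w_t-\eta(a_t+j_t)$ be real sequences with $|a_t|\ge L|w_t|/4$. Suppose $\frac1T\sum_{t<T}a_t^2\le\mathcal E$ and $\eta LT\ge1$. Then some integer $t_1\in[T/2,T)$ satisfies

$$\Big|\sum_{t<t_1}j_t\Big|\le8T\sqrt{\mathcal E}.$$

*Proof.* The interval contains at least $T/3$ integers, so one of them has $|a_{t_1}|\le\sqrt{3\mathcal E}$. For this $t_1$,

$$\Big|\sum_{t<t_1}j_t\Big|\le\sum_{t<T}|a_t|+\frac{|w_{t_1}|}\eta\le T\sqrt{\mathcal E}+\frac{4\sqrt{3\mathcal E}}{\eta L}\le8T\sqrt{\mathcal E}.\qquad∎$$

### Proof of Lemma 4

Put $s^2=L\Delta/(4\gamma_0p)$ and $\rho=\Delta/(2s)$. Let $F(z)=-sz$ for $z\le\rho$, and $F(z)=-s\rho\,\chi(z/\rho)$ for $z\ge\rho$.

This function is convex, and its initial gap is $2s\rho=\Delta$. Its second derivative is at most $s/\rho=L/(2\gamma_0p)\le L$. By (R) and $\gamma_0\ge\gamma_1$, the Lipschitz constant of $F''$ is at most

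$$\frac s{\rho^2}=\frac{4s^3}{\Delta^2}\le\frac{L\epsilon}{2\Delta p}\le\frac{L^2}\epsilon\le Q .$$

Since $|F'|\le s$ everywhere and the protocol preserves the mean, $|u_t|\le\eta Ts\le\gamma_0ps/L\le\rho$. Hence $|F'(u_t)|=s$ for all $t<T$. ∎

### Proof of Lemma 5

Put $h_0=\gamma_0/L$, $r=h_0\epsilon/16$ and $\rho=\max\{L/(4Q),h_0\epsilon\}$. Define $\varphi$ by $\varphi(0)=0$ and

$$\varphi'(x)=\frac L2+\frac L4\max\{-1,\min\{1,x/\rho\}\}.$$

Let $f_i'=\varphi+\delta_i$. Take $\delta_i=\epsilon$ for $\lfloor m/2\rfloor$ clusters, $\delta_i=-\epsilon$ for as many others, and $\delta_i=0$ for a remaining cluster if there is one. Then $F'=\varphi$, all assumptions hold, and $\varphi$ is convex.

The mean obeys $u_{t+1}=u_t-\eta(\varphi(u_t)+j_t)$, where

$$j_t=\frac1m\sum_i\Big(\varphi(y_t^{(i)})-\varphi(u_t)-\varphi'(u_t)(y_t^{(i)}-u_t)\Big). \tag{6}$$

Every summand is nonnegative, wherever the protocol places the models.

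*A cluster cannot stay near zero.* Suppose $\delta_i\ne0$. On $[-r,r]$ we have $|f_i'|\ge\epsilon/2$. We claim that at most $2K/3$ of the $K$ iterates of any round lie in this interval.

- If $\eta L\le1$, the gradient map is nondecreasing, so the iterates of a round are monotone. Those in $[-r,r]$ are at least $\eta\epsilon/2$ apart. Their number is an integer at most $1+4r/(\eta\epsilon)\le1+K/4$, hence at most $2K/3$.
- If $\eta L>1$, a step from $[-r,r]$ is longer than $2r$. The number is then at most $\lceil K/2\rceil\le2K/3$.

*Counting.* At least $2m/3$ clusters have $\delta_i\ne0$, and at least $\lfloor p/2\rfloor\ge p/3$ rounds are completed by time $T/2$. So at least $2Tm/27$ pairs $(t,i)$ with $t<T/2$ have $|y_t^{(i)}|>r$.

Suppose $\sqrt{\mathcal E}\le Lr/48$. If $|u_t|>r/2$ then $|\varphi(u_t)|>Lr/8$, so this happens at no more than $T/36$ times. Discarding those times leaves at least $Tm/22$ pairs with $|u_t|\le r/2$ and $|y_t^{(i)}|>r$.

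Since $\varphi''=L/(4\rho)$ on $[-r,r]$, each such pair has a summand of at least $Lr^2/(32\rho)$ in (6). Lemma 7 applies because $\eta LT=\gamma p\ge1$, and gives

$$8T\sqrt{\mathcal E}\ge\frac T{22}\cdot\frac{Lr^2}{32\rho}.$$

If instead $\sqrt{\mathcal E}>Lr/48$, we use $r\le\rho$. In both cases,

$$\sqrt{\mathcal E}\ge c\,\frac{Lr^2}\rho\ge c'\epsilon\min\{\gamma_0,\theta\gamma_0^2\}.\qquad∎$$

### Proof of Lemma 6

*The instance.* Let $\phi_i\in\mathbb R^m$ be the $i$-th column of $I-J$. Then $\sum_i\phi_i=0$, $\|\phi_i\|\le1$, and $\langle\phi_i,\phi_j\rangle=(I-J)_{ij}$. With $\ell=\epsilon/L$ and $c_0=1/40$, define

$$f_i(x,z)=\frac L4(\|x\|^2+z^2)-c_0\epsilon\ell\,\big(1+\chi(z/\ell)\big)\,\chi\big(\langle\phi_i,x\rangle/\ell\big).$$

All partial derivatives of $(1+\chi(a))\chi(b)$ of orders one to three are bounded by 3 almost everywhere. So the second term of $f_i$ has:

- gradient norm at most $9c_0\epsilon\le\epsilon/4$;
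- Hessian norm at most $9c_0L\le L/4$;
- Hessian Lipschitz constant at most $9c_0L^2/\epsilon\le Q$.

Its average over $i$ vanishes if $\|x\|\le\ell$. Otherwise its modulus is at most $6c_0L\ell^2\le L\|x\|^2/4$. Hence $F\ge0=F(0)$, and the instance has the stated properties.

*Linear dynamics.* Put $\varrho=1-\eta L/2$. A gradient step turns a model of norm $w$ into one of norm at most $\varrho w+\eta\epsilon/4$. Nonnegative mixing preserves balls. All models therefore stay in the ball of radius $\ell$, where

$$f_i=\frac L4(\|x\|^2+z^2)-c_0(\epsilon+Lz)\langle\phi_i,x\rangle .$$

Write $y_t^{(i)}=(x_t^{(i)},z_t^{(i)})$ and $v_t^{(i)}=\langle\phi_i,x_t^{(i)}\rangle$. Let $\Pi^{s,t}$ be the product of the mixing matrices applied after step $s$ and before step $t$. Unrolling gives

$$v_t^{(i)}=\eta c_0\sum_{s<t}\varrho^{t-1-s}\sum_j\Pi^{s,t}_{ji}(I-J)_{ij}\big(\epsilon+Lz_s^{(j)}\big),$$

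$$z_t^{(i)}=\eta c_0L\sum_{s<t}\varrho^{t-1-s}\sum_j\Pi^{s,t}_{ji}\,v_s^{(j)} .$$

Let $\tilde v$ be the first expression with $z$ set to zero. Fix $t_1\in[T/2,T)$, and let $\|\cdot\|_1$ sum absolute values over $t<t_1$ and average over $i$. Each $\Pi^{s,t}$ is nonnegative and doubly stochastic. Therefore $\|z\|_1\le2c_0\|v\|_1$ and $\|v-\tilde v\|_1\le2c_0\|z\|_1$. It follows that

$$\|v-\tilde v\|_1\le\|\tilde v\|_1/399 . \tag{7}$$

*The main term.* Put $S_j=\sum_{k<j}\varrho^k$. For $t=lK+j$ with $0\le j<K$,

$$\tilde v_t^{(i)}=\eta c_0\epsilon\Big(\big(1-\tfrac1m\big)S_j+\varrho^jS_K\Sigma_{l,i}\Big),$$

$$\Sigma_{l,i}=\sum_{k=1}^l\varrho^{(k-1)K}\Big((W_{l-k}\cdots W_{l-1})_{ii}-\frac1m\Big).$$

We bound $\Sigma_{l,i}$ in each case.

- **(a)** Here $\Sigma_{l,i}=0$.
- **(b)** For $l\ge1$ and $\lambda\in[-1,1]$, we have $\sum_{k=1}^l\varrho^{(k-1)K}\lambda^k\ge\lambda$. Apply this to the eigenvalues of $W-J$, using $W^k-J=(W-J)^k$. This gives $\Sigma_{l,i}\ge W_{ii}-1/m\ge-1/m$. Also $\Sigma_{0,i}=0$.
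- **(c)** Nonnegativity and $1-\varrho^K\ge\gamma/4$ give $\Sigma_{l,i}\ge-4/(m\gamma)\ge-1/12$, because $m\gamma\ge m\gamma_1\ge48$.

In every case,

$$\Sigma_{l,i}\ge-\frac16,\qquad \frac14\Big(1-\frac1m\Big)+\Sigma_{l,i}\ge\frac1{24}.$$

Concavity of $j\mapsto S_j$ gives $\sum_{j<K}S_j\ge\frac{K-1}2S_K\ge S_K^2/4$. Moreover $K/2\le S_K\le K$. So, with $\Gamma=c_0h\epsilon$, each $\tilde v_t^{(i)}$ is at least $-\Gamma/6$, and its sum over any complete round is at least $K\Gamma/96$.

Let $A=\frac1m\sum_i\sum_{t<t_1}\tilde v_t^{(i)}$ and $l_1=\lfloor t_1/K\rfloor$. Since $p\ge64$, we have $l_1\ge32$. Hence

$$A\ge\Big(\frac{l_1}{96}-\frac16\Big)K\Gamma\ge\frac{t_1\Gamma}{384},\qquad \|\tilde v\|_1\le A+\frac{t_1\Gamma}3\le129A .$$

Let $\bar v_t$ be the mean of the $v_t^{(i)}$. By (7),

$$\sum_{t<t_1}\bar v_t\ge\frac A2\ge\frac{T\Gamma}{1536}.$$

*Conclusion.* The mean $z$-coordinate obeys

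$$\bar z_{t+1}=\bar z_t-\eta\Big(\frac L2\bar z_t-c_0L\bar v_t\Big),$$

and $\partial_zF(u_t)=L\bar z_t/2$. The previous bound holds for every $t_1\in[T/2,T)$, and $\eta LT\ge\gamma_1p\ge1$. Lemma 7 gives $8T\sqrt{\mathcal E}\ge c_0LT\Gamma/1536$. Therefore $\sqrt{\mathcal E}\ge c\gamma\epsilon$. ∎
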